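\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\sN}{\mathsf N}

\title{The Dimension Exponent of Perturbed Stochastic Gradient Descent Is $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how long perturbed stochastic gradient descent (PSGD) takes to reach an $\epsilon$-second-order stationary point in $\R^d$ when the objective is smooth but its stochastic gradients need not be Lipschitz. Jin, Netrapalli, Ge, Kakade, and Jordan proved the bound $\widetilde O(d\epsilon^{-4})$. For the same algorithm and the same assumptions, we show that the worst-case complexity under the best tuning is $\widetilde\Theta(d^{3/4}\epsilon^{-31/8})$ whenever $d\gtrsim\epsilon^{-3/2}$. There is a critical step size, of order $d^{-1/2}$. Below it, we find the complexity as a function of the step size, up to logarithmic factors. Above it, centered Gaussian gradient noise can hold the iterates at a strict saddle for an exponentially long time. The upper bound combines a linear constraint, satisfied by every small noise sequence that prevents escape, with an entropy estimate for the time-reversed trajectory.
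\end{abstract}

\section{Introduction}
Stochastic gradient descent (SGD) finds a point with gradient norm at most $\epsilon$ in $O(\epsilon^{-4})$ iterations, whatever the dimension $d$ \cite{GL13}. For non-convex losses such a point may be a saddle. One therefore asks in addition that the Hessian be almost positive semidefinite. In several learning problems, these second-order stationary points are approximate global minima, e.g., \cite{GHJY15, GLM16, SQW18}.

The standard way to reach them is to add isotropic noise to each update. Ge, Huang, Jin, and Yuan \cite{GHJY15} proved that the resulting algorithm, perturbed SGD (PSGD), succeeds in time polynomial in $d$. The dependence on $d$ is polylogarithmic if the gradients are exact \cite{JGNKJ17} or if each stochastic gradient is a Lipschitz function of the parameter \cite{JNGKJ21}. Faster rates in $\epsilon$ have been obtained under such Lipschitz conditions or with stochastic Hessians, e.g., \cite{AL18, FLZ19, ACDFSS20}. Other work assumes that the gradient noise itself excites the directions of negative curvature \cite{DKLH18}.

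These conditions can fail even when the population loss is smooth, for instance when the sample losses have kinks. For unbiased gradients with sub-Gaussian error and no further structure, Jin, Netrapalli, Ge, Kakade, and Jordan \cite{JNGKJ21} showed that $\widetilde O(d\epsilon^{-4})$ iterations of PSGD suffice, with a step size of order $1/d$. This leaves open whether the factor $d$ belongs to the algorithm or to its analysis. We know of no published improvement, and of no lower bound for PSGD that grows polynomially with $d$ at fixed accuracy. The oracle lower bounds of \cite{ACDFSW23, ACDFSS20} concern the dependence on the accuracy.

In this paper, we show that the correct factor is $d^{3/4}$, and we also find the exponent of $\epsilon$. The step size can be raised from order $1/d$ to order $d^{-1/2}$. The gradient noise can then defeat most attempts to leave a saddle, but a fraction of order $d^{-1/4}$ of them must succeed. Beyond this step size, the noise can trap the algorithm.

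The upper bound has two parts. The first extends the two-trajectory coupling of \cite{JGNKJ17}, by means of the Lyapunov--Perron splitting from stable manifold theory. It shows that all small noise sequences that prevent escape lie in a half-space not containing the origin. The second part bounds the total number of escapes by comparing the trajectory with its time reversal. It adapts the forward--backward decomposition of Lyons and Zheng \cite{LZ88} and the notion of entropy production \cite{Sei05}.

The lower bounds use two known effects of noise. One is stabilization by multiplicative noise \cite{Kha12}, studied for SGD in, e.g., \cite{ZLSU22, CKYG23}. We apply it along a chain of saddles of the kind built in \cite{CDHS20, ACDFSS20}. The other is the drift that noise induces through third derivatives \cite{BGVV20}. We control it through the balance between heating and confinement of a high-dimensional radius, which appears in the scaling limits of \cite{BGJ24, Ran25} and changes the stability of a fixed point in the phase retrieval example of \cite{Ran25}. In both constructions, the new point is to measure how long the effect withstands the injected noise.

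\section{Setting and Assumptions}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|X\|_p=(\E|X|^p)^{1/p}$. An \textit{instance} consists of an objective $f:\R^d\to\R$ and a stochastic gradient $g(x,\omega)$. The following are the assumptions of \cite{JNGKJ21}.

\begin{assumption}\label{ass}
The instance satisfies:
\begin{enumerate}
\item[(A1)] $f(0)-\inf f\le\Delta$, $\nabla f$ is $L$-Lipschitz, and $\nabla^2f$ is $\rho$-Lipschitz;
\item[(A2)] for all $x$ and $u\ge0$, $\E g(x,\omega)=\nabla f(x)$ and $\PP(|g(x,\omega)-\nabla f(x)|\ge u)\le2e^{-u^2/(2\sigma^2)}$.
\end{enumerate}
\end{assumption}

Given a step size $\eta>0$ and a perturbation radius $r\ge0$, PSGD starts from $x_0=0$ and iterates
\begin{equation}\label{psgd}
x_{t+1}=x_t-\eta\big(g(x_t,\omega_t)+\xi_t\big),\qquad \xi_t\sim\mathcal N\big(0,\tfrac{r^2}{d}I\big),
\end{equation}
where the $\omega_t$ are copies of $\omega$ and all the $\omega_t,\xi_t$ are independent. We call $\zeta_t=g(x_t,\omega_t)-\nabla f(x_t)$ the \textit{gradient noise} and $\xi_t$ the \textit{perturbation}.

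\begin{definition}
A point $x$ is an \textit{$\epsilon$-second-order stationary point} (SOSP) if $|\nabla f(x)|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}$. The \textit{complexity} $\sN(\eta,r)$ is the least $N$ such that, for every instance satisfying Assumption \ref{ass}, one of $x_0,\dots,x_N$ is an SOSP with probability at least $1/2$.
\end{definition}

\begin{remark}\label{units}
Measuring $x$ in units of $\sqrt{\epsilon/\rho}$ and $f$ in units of $\sqrt{\epsilon^3/\rho}$ reduces the problem to $\epsilon=\rho=1$. The other parameters become
\[
\Delta\mapsto\frac{\Delta\sqrt\rho}{\epsilon^{3/2}},\qquad L\mapsto\frac{L}{\sqrt{\rho\epsilon}},\qquad \sigma\mapsto\frac\sigma\epsilon,\qquad r\mapsto\frac r\epsilon,\qquad \eta\mapsto\eta\sqrt{\rho\epsilon}.
\]
We work in these units unless $\epsilon$ appears explicitly.
\end{remark}

The letters $C,c$ denote positive absolute constants that may change from line to line. We fix a sufficiently large absolute constant $C_0$, on which they do not depend, and then a still larger one $C_*$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(2dL\Delta\sigma)$.

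\section{Main Results}
The results are stated in terms of
\[
\theta:=\eta\sigma^2,\qquad \tau:=\eta r^2,\qquad \theta_c:=\frac1{\sqrt{dL}},\qquad \Gamma:=1+\frac{\sqrt\theta}{\theta_c}.
\]
Here $\theta$ and $\tau$ are the temperatures of the gradient noise and of the perturbation, and $\theta_c$ is the critical value of $\theta$. Up to logarithms, $\Gamma$ is the number of attempts needed to leave a saddle, each lasting about $1/\eta$ iterations.

\subsection{Sub-critical step sizes}
We begin with the upper bound.

\begin{theorem}\label{upper}
Let $L,\Delta,\sigma\ge1$, $\eta\le1$, and $\ell=C_0\log(2dL\Delta/\eta)$. Suppose that
\begin{equation}\label{tuning}
\tau=\frac{1}{\ell^{10}L},\qquad \theta\le\frac1{\ell^{40}}\min\Big\{\theta_c,\frac1{d^{1/3}L}\Big\},
\end{equation}
and let $N=\lceil\ell^{20}\Delta\Gamma/\eta\rceil$. For every instance satisfying Assumption \ref{ass}, an iterate chosen uniformly from $x_1,\dots,x_N$ is an SOSP with probability at least $0.9$.
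\end{theorem}

The bound of \cite{JNGKJ21} is $\widetilde O(\Delta\sigma^2dL)$ in our units. It corresponds to $\theta\approx\theta_c^2$, the largest temperature at which $\Gamma$ is bounded. Theorem \ref{upper} keeps improving beyond that point. The next result shows that its dependence on the step size is sharp.

\begin{theorem}\label{lower}
Let $L,\Delta\ge C_*$, $d\ge\Delta$, $\sigma>0$, and $\ell_0=C_0\log(2dL\Delta)$. If $\eta\le\ell_0^{-3}$ and $L(\theta+\tau)\le36$, then
\[
\sN(\eta,r)\ge\frac{\Delta\Gamma}{\ell_0^3\,\eta}.
\]
\end{theorem}

\subsection{Critical and super-critical step sizes}
If the step size or either temperature is too large, the algorithm fails.

\begin{theorem}\label{trap}
Let $d,L,\Delta\ge C_*$ and $\sigma>0$.
\begin{enumerate}
\item[(a)] If $\eta L\ge2$ or $L(\theta+\tau)\ge36$, then $\sN(\eta,r)\ge e^{d/5}/2$.
\item[(b)] Otherwise, if $\theta\ge C\theta_c$, then $\sN(\eta,r)\ge c\exp(c\theta/\theta_c)$.
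\end{enumerate}
\end{theorem}

In all the instances used for Theorems \ref{lower} and \ref{trap}, the gradient noise at each point is a centered Gaussian vector. Optimizing over the tuning gives our main conclusion.

\begin{corollary}\label{cor}
For $L,\Delta,\sigma\ge1$ and every $d$,
\[
\inf_{\eta,r}\sN(\eta,r)=\widetilde O\Big(\Delta\sigma^2\big((dL)^{3/4}+d^{2/3}L\big)\Big).
\]
If moreover $L,\Delta\ge C_*$ and $d\ge\max\{\Delta,L^3,\sigma\}$, then
\[
\inf_{\eta,r}\sN(\eta,r)=\widetilde\Theta\big(\Delta\sigma^2(dL)^{3/4}\big).
\]
If in addition $L\ge2\ell_0^3$, then mini-batch PSGD needs $\widetilde\Omega(\Delta\sigma^2(dL)^{3/4})$ stochastic gradients for every choice of $\eta$, $r$, and the batch size.
\end{corollary}

\begin{remark}
In the original units, the optimal complexity and the critical step size are
\[
\widetilde\Theta\left(\frac{\Delta\,\sigma^2L^{3/4}\rho^{1/8}\,d^{3/4}}{\epsilon^{31/8}}\right)
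\qquad\text{and}\qquad
\eta_c=\frac{\epsilon^{7/4}}{\sigma^2\rho^{1/4}\sqrt{dL}}.
\]
For fixed $\Delta,L,\rho,\sigma$, this holds when $\epsilon$ is small and $d$ exceeds a constant multiple of $\epsilon^{-3/2}$. In every dimension, the upper bound is $\widetilde O(d^{3/4}\epsilon^{-31/8}+d^{2/3}\epsilon^{-4})$.
\end{remark}

\subsection{Example: A Saddle Between Two Heat Baths}\label{example}
We describe informally the instance behind Theorem \ref{trap}(b). Write $x=(m,w_+,w_-)$, with $m\in\R$ and $w_\pm$ of dimension about $d/2$. Near the origin, take
\begin{equation}\label{bath}
-\frac{m^2}2+\frac S2+mD,\qquad S=|w_+|^2+|w_-|^2,\qquad D=|w_+|^2-|w_-|^2.
\end{equation}
The origin is a strict saddle with unstable coordinate $m$. The gradient noise is isotropic on one block $w_\varsigma$, where the sign $\varsigma$ depends on $x$, and is zero elsewhere. It enlarges the radius of that block and so shifts $D$. In the time variable $\eta t$, the leading drifts are
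\[
\dot m=m-D,\qquad \dot D=-2D+\theta\varsigma,\qquad\text{so that}\qquad \dot y=y-\frac{\theta\varsigma}3\quad\text{for }y=m-\frac D3.
\]
With $\varsigma=\operatorname{sign}(y)$, the interval $|y|<\theta/3$ is attracted to zero. The perturbation moves $y$ by about $\sqrt{\tau/d}$, which is $O(\theta_c)$ unless part (a) of the theorem applies. Hence the trap holds once $\theta\gg\theta_c$.

\section{Discussion}
The exponent $3/4$ comes from two separate obstructions. Noise in the stable directions exerts a force of order $\theta$ on the unstable one, and this restricts the step size to order $d^{-1/2}$. Noise in the unstable direction can absorb the perturbation, and this costs $\Gamma\approx d^{1/4}$ attempts per saddle at that step size. Theorem \ref{upper} shows that, in high dimension, no instance is worse than these two by more than logarithmic factors.

The entropy estimate is what lets us use rare escapes. The descent inequality charges $L\tau$ per unit time for the perturbation, whereas escapes gain about $1/\Gamma$ per unit time. Lowering $\tau$ until the gain exceeds the charge makes escapes rarer still, and that calculation leads back to the factor $d$. Lemma \ref{moves} contains no charge $L\tau$, because the perturbation alone generates an almost reversible process.

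Our lower bounds concern the algorithm \eqref{psgd} with constant parameters, and the hard instance is chosen after the tuning. They make no claim about other algorithms or about step-size schedules. We also do not know whether the term $d^{2/3}\epsilon^{-4}$, which dominates for $d\ll\epsilon^{-3/2}$, is necessary.

\section{Proofs}
\subsection{Proof of Theorem \ref{upper}}
Set $R=\ell^{-2}$ and $T_*=\lceil\ell/\eta\rceil$. Since $\sigma\ge1$, we have $\eta\le\theta$ and $\eta L\le\theta L\le\ell^{-40}$. Since $C_0$ is large, $\ell$ exceeds any absolute constant below, and each fixed power of $\ell dL\Delta/\eta$ that occurs is at most $e^{\ell/10}$.

For martingale differences $Y_t$ in a Euclidean space and $p\ge2$, Burkholder's square function inequality \cite{Bur88}, with the inequalities of Doob and Minkowski, gives
\begin{equation}\label{bdg}
\Big\|\max_{t\le n}\Big|\sum_{s<t}Y_s\Big|\Big\|_p\le Cp\Big(\sum_{s<n}\|Y_s\|_p^2\Big)^{1/2}.
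\end{equation}
We use it with $\|\zeta_t\|_p\le C\sigma\sqrt p$ and $\|\xi_t\|_p\le Cr\sqrt p$. Next, let $B$ be symmetric with spectrum in $[0,b]$, where $b\ge1$. Then $\|B^k-B^{k+1}\|\le(k+1)^{-1}+b^k(b-1)$, and summation by parts yields
\begin{equation}\label{abel}
\Big|\sum_{k<n}B^kw_k\Big|\le\ell\,b^{n-1}\max_{k<n}|w_0+\dots+w_k|\qquad(1\le n\le T_*).
\end{equation}

\begin{lemma}\label{escape}
Suppose that PSGD is at a point $x$ with $\lambda_{\min}(\nabla^2f(x))\le-1$. With probability at least $1/(24\ell^{10}\Gamma)$, one of the next $T_*$ iterates is at distance greater than $R$ from $x$.
\end{lemma}

\begin{proof}
Let $-\lambda$ be the least eigenvalue of $\nabla^2f(x)$ and $v$ a unit eigenvector for it, so that $1\le\lambda\le L$. The matrix $A=I-\eta\nabla^2f(x)$ has spectrum in $[0,\Lambda]$, where $\Lambda=1+\eta\lambda\le2$. Put
\[
\mu=\sqrt\Lambda,\qquad T=\Big\lceil\frac\ell{\eta\lambda}\Big\rceil,\qquad m=\sqrt{\frac\tau{d\lambda}}=\frac{\theta_c}{\ell^5\sqrt\lambda},\qquad \delta=\frac{\sqrt m}{\ell^4},\qquad M=\ell^2\delta.
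\]
Then $T\le T_*$, $\eta T\le2\ell/\lambda$, and $\eta TR\le2/\ell$. Also $\mu^T\ge e^{\ell/4}\ge2R/\delta$ and $M\mu\le R$. Hence the largest integer $t_0$ with $M\mu^{t_0}\le R$ satisfies $1\le t_0<T$.

For a fixed sequence $\xi=(\xi_t)_{t<T}$, let $G_t(u)=u-\eta\nabla f(x+u)-\eta\xi_t$. The \textit{orbit} of a sequence $n=(n_t)_{t<T}$ is given by $u_0=0$ and $u_{t+1}=G_t(u_t)+n_t$. The displacement of PSGD from $x$ is the orbit of $n_t=-\eta\zeta_t$. Let $u^*$ be the orbit of $n=0$. Since the Hessian is $1$-Lipschitz,
\begin{equation}\label{lin}
|G_t(u)-G_t(u')-A(u-u')|\le2\eta R|u-u'|\qquad\text{for }|u|,|u'|\le2R.
\end{equation}
Call $n$ \textit{confining} for $\xi$ if $|\sum_{s<t}n_s|\le\delta$ and $|u_t|\le R$ for all $t\le T$. Call $\xi$ \textit{exceptional} if some confining sequence has $|u_t-u_t^*|\le M\mu^t$ for all $t\le t_0$. By compactness, the exceptional set is closed.

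\medskip\noindent\textit{Step 1: confined orbits are close to one another.}
Let $n,n'$ be confining for the same $\xi$, and let $D_t=u_t-u_t'$. By \eqref{lin}, $D_{t+1}=AD_t+e_t+\nu_t$, where $|e_t|\le2\eta R|D_t|$ and the sums of $\nu=n-n'$ over intervals have norm at most $4\delta$. Let $P$ project onto the eigenspaces of $A$ with eigenvalue at most $\mu$, and let $P'=I-P$. Solving forward on the range of $P$ and backward on the range of $P'$ gives
\[
D_t=\sum_{s<t}A^{t-1-s}P(e_s+\nu_s)-\sum_{s=t}^{T-1}A^{t-1-s}P'(e_s+\nu_s)+A^{t-T}P'D_T.
\]
In both sums the matrix has norm at most $\mu^{t-1-s}$. Let $\Theta=\max_{t\le T}\mu^{-t}|D_t|$. The terms with $e_s$ contribute at most $2\eta TR\Theta\mu^t\le\Theta\mu^t/2$. Those with $\nu_s$ contribute at most $8\ell\delta\mu^t$, by \eqref{abel} applied to $A$ on the range of $P$ and to $A^{-1}$ on the range of $P'$. The last term is at most $2R\mu^{t-T}\le\delta\mu^t$. Thus $\Theta\le18\ell\delta$, and
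\begin{equation}\label{close}
|u_t-u_t'|\le M\mu^t/4\qquad(t\le T).
\end{equation}

\medskip\noindent\textit{Step 2: the exceptional set has probability at most $1/2$.}
Define $h\in(\R^d)^T$ by $h_t=\Lambda^{-t-1}v$, and suppose that $\xi$ and $\xi+\alpha h$ are both exceptional. Let $u$ be an orbit witnessing this for $\xi$. Set $w_t=u_t^*$ for $t<t_0$ and $w_t=u_t$ for $t\ge t_0$. Then $|w_t|\le2R$, and $w$ is the orbit of a sequence that vanishes before time $t_0-1$ and has interval sums of norm at most $R+2\delta\le2R$. Define $w'$ in the same way for $\xi+\alpha h$.

The difference $D=w-w'$ satisfies $D_{t+1}=AD_t+\eta\alpha h_t+e_t+\nu_t$ with $|e_t|\le2\eta R|D_t|$. Here $\nu$ vanishes before time $t_0-1$ and has interval sums of norm at most $4R$. With $k_t=\eta\sum_{s<t}\Lambda^{-2s-2}$,
\[
\Lambda^{-t}D_t=\alpha k_tv+\Lambda^{-t}\sum_{s<t}A^{t-1-s}e_s+\Lambda^{-t}\sum_{s=t_0-1}^{t-1}A^{t-1-s}\nu_s.
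\]
By \eqref{abel} and the maximality of $t_0$, the last term has norm at most
\[
E:=4R\ell\Lambda^{-t_0}\le8\ell M^2/R=8m/\ell.
\]
The middle term has norm at most $\Theta'/4$, where $\Theta'=\max_{t\le T}\Lambda^{-t}|D_t|$. Hence $\Theta'\le\frac43(|\alpha|k_T+E)$. Taking $t=T$ and using $\Lambda^{-T}|D_T|\le E$, we get $|\alpha|k_T\le2E+\Theta'/4$, and so $|\alpha|k_T\le4E$. Now $|h|^2=k_T/\eta$ and $k_T=\eta(1-\Lambda^{-2T})/(\Lambda^2-1)\ge1/(6\lambda)$. Therefore
\[
|\alpha h|\le\frac{4E}{\sqrt{\eta k_T}}\le\frac{80}\ell\cdot\frac r{\sqrt d}.
\]
This bounds the diameter of the exceptional set on each line parallel to $h$. On each such line, $\xi$ is conditionally Gaussian with standard deviation $r/\sqrt d$. The exceptional set thus has probability at most $80/\ell\le1/2$.

\medskip\noindent\textit{Step 3: confining sequences lie in a half-space.}
Fix a non-exceptional $\xi$. We claim that there are vectors $c_s$ such that
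\begin{equation}\label{half}
|c_s|\le\frac{4\ell^2}m\qquad\text{and}\qquad\sum_{s<T}\langle c_s,n_s\rangle\ge1\quad\text{for every confining }n.
\end{equation}
If no sequence is confining, take $c_s=0$. Otherwise fix one, with orbit $\bar u$. There is a first time $t_1\le t_0$ at which $a:=|\bar u_{t_1}-u^*_{t_1}|>M\mu^{t_1}$. Let $u$ be the orbit of any confining $n$. For $s<t_1$ we have $|u_s^*|\le2R$, and $|u_s-u_s^*|\le2M\mu^s$ by \eqref{close}.

Let $A_s=I-\eta\nabla^2f(x+u_s^*)$ and $\Pi_s=A_{t_1-1}\cdots A_{s+1}$. Then $\|\Pi_s\|\le(\Lambda+2\eta R)^{t_1-1-s}\le2\Lambda^{t_1-1-s}$. Taylor expansion along $u^*$ gives
\[
u_{t_1}-u^*_{t_1}=\sum_{s<t_1}\Pi_s(n_s+q_s),\qquad |q_s|\le\frac\eta2|u_s-u_s^*|^2\le2\eta M^2\Lambda^s.
\]
The terms with $q_s$ contribute at most $4\eta T(M\mu^{t_1})^2\le4\eta TRa\le a/4$. Also $|u_{t_1}-\bar u_{t_1}|\le a/4$ by \eqref{close}. With $e=(\bar u_{t_1}-u_{t_1}^*)/a$, it follows that $\sum_{s<t_1}\langle e,\Pi_sn_s\rangle\ge a/2$. Take $c_s=2\Pi_s^\top e/a$ for $s<t_1$, and $c_s=0$ otherwise. Then $|c_s|\le4\mu^{t_1}/M\le4R/M^2=4\ell^2/m$, which proves \eqref{half}.

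\medskip\noindent\textit{Step 4: centered noise must sometimes leave the half-space.}
Condition on a non-exceptional $\xi$. The $\omega_t$ are independent of $\xi$, so $n_t=-\eta\zeta_t$ are still martingale differences with the same moment bounds, and the $c_s$ are now deterministic. By \eqref{bdg} and \eqref{tuning},
\[
\Big\|\max_{t\le T}\Big|\sum_{s<t}n_s\Big|\Big\|_\ell\le C\ell^2\sqrt{\theta/\lambda}\le\delta/3.
\]
Hence the partial sums exceed $\delta$ with probability at most $e^{-\ell}$. Similarly, $X=\sum_s\langle c_s,n_s\rangle$ has mean zero and
\[
\|X\|_\ell\le\frac{C\ell^4\sqrt{\theta/\lambda}}m=\frac{C\ell^9\sqrt\theta}{\theta_c}\le K:=\ell^{10}\Gamma.
\]
Let $\pi$ be the probability that $n$ is not confining. By \eqref{half} and H\"older's inequality,
\[
0=\E X\ge1-\pi-K\pi^{1-1/\ell}.
\]
So either $\pi\ge1/2$ or $\pi\ge(2K)^{-\ell/(\ell-1)}$. Since $12K\le e^{\ell-1}$, in both cases $\pi\ge1/(6K)$, and the orbit leaves the ball of radius $R$ with probability at least $\pi-e^{-\ell}\ge1/(12K)$. Step 2 completes the proof.
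\end{proof}

The usual descent inequality, valid for $\eta L\le1$, gives for every $n$
\begin{equation}\label{descent}
\eta\sum_{t<n}\E|\nabla f(x_t)|^2\le2\Delta+C\eta nL(\theta+\tau).
\end{equation}
The next lemma counts large displacements without the term $L\tau$.

\begin{lemma}\label{moves}
Let $\mathcal M_t$ be the event that $|x_{t+k}-x_t|>R$ for some $0\le k\le T_*$. Then
\[
\frac1N\sum_{t=1}^N\PP(\mathcal M_t)\le C\ell^6\Big(\frac\Delta{\eta N}+L\theta+\sqrt\eta\Big).
\]
\end{lemma}

\begin{proof}
Put $n=2N\ge N+T_*$ and $\mathcal E=\Delta+\eta n(L\theta+\sqrt\eta)\ge1$. We first turn the gradient noise into a small drift. Let $z_0=0$, $z_{t+1}=(1-\eta L)z_t-\eta\zeta_t$, and $y_t=x_t-z_t$. Write $g_t=\nabla f(y_t)$ and $p_t=y_{t+1}-y_t$, and define the forward and backward residuals
\[
F_t=p_t+\eta g_t,\qquad B_t=-p_t+\eta g_{t+1}.
\]
By \eqref{psgd}, $F_t=\eta e_t-\eta\xi_t$, where $e_t=g_t-\nabla f(x_t)+Lz_t$ is determined by the past and $|e_t|\le2L|z_t|$. By \eqref{bdg}, for $p\ge2$,
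\begin{equation}\label{ze}
\|z_t\|_p\le Cp^{3/2}\sqrt{\theta/L},\qquad\|e_t\|_p\le Cp^{3/2}\sqrt{L\theta}.
\end{equation}
In particular, $\E|F_t|^2\le\eta\tau+C\eta^2L\theta$ and $\E|F_t|^3\le C\eta^{3/2}$. From \eqref{descent} and \eqref{ze} we also have $\eta\sum_{t<n}\E|g_t|^2\le C(\Delta+\eta n)$.

\medskip\noindent\textit{Step 1: the energy of the backward residuals.}
Let $\tilde f=f-\frac\eta4|\nabla f|^2$. Since $|\nabla f|^2\le2L(f-\inf f)$, we have $\inf f\le\tilde f\le f$. Expanding the squares gives
\[
|B_t|^2-|F_t|^2=4\eta\big(\tilde f(y_t)-\tilde f(y_{t+1})+q_t\big),\qquad q_t=f(y_{t+1})-f(y_t)-\tfrac12\langle g_t+g_{t+1},p_t\rangle.
\]
The trapezoid error satisfies $|q_t|\le\min\{|p_t|^3,L|p_t|^2\}$. Distinguishing whether $\eta|g_t|\le|F_t|$, we get $|q_t|\le8|F_t|^3+4L\eta^2|g_t|^2$. As $L\eta\le L\theta\le1$, this gives $\sum_{t<n}\E|q_t|\le C\mathcal E$. Summing over $t$,
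\begin{equation}\label{energy}
\sum_{t<n}\E|B_t|^2\le n\eta\tau+C\eta\mathcal E.
\end{equation}

\medskip\noindent\textit{Step 2: their entropy.}
Let $\mathsf h$ denote differential entropy, and let $B=(B_1,\dots,B_{n-1})$. Given the past, $y_{t+1}$ is Gaussian with covariance $(\eta\tau/d)I$. Hence $(y_1,\dots,y_n)$ has a bounded density, and its entropy is at least $\frac{nd}2\log(2\pi e\eta\tau/d)$. The map $(y_1,\dots,y_n)\mapsto(B,y_n)$ is a bijection whose Jacobian is block triangular with identity diagonal blocks, so it preserves entropy. By subadditivity and the maximum entropy property of the Gaussian,
\[
\mathsf h(B)\ge\frac{nd}2\log\frac{2\pi e\eta\tau}d-\frac d2\log\frac{2\pi e\,\E|y_n|^2}d.
\]
Let $\mathbb Q$ be the law of $n-1$ independent $\mathcal N(0,(\eta\tau/d)I)$ vectors. With \eqref{energy}, the relative entropy of the law of $B$ with respect to $\mathbb Q$ is
\begin{align}
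\mathrm{KL}&=-\mathsf h(B)+\frac{(n-1)d}2\log\frac{2\pi\eta\tau}d+\frac d{2\eta\tau}\sum_{t=1}^{n-1}\E|B_t|^2\nonumber\\
&\le\frac d2\Big(1+\log\frac{\E|y_n|^2}{\eta\tau}\Big)+\frac{Cd\mathcal E}\tau\le\frac{Cd\mathcal E}\tau.\label{kl}
\end{align}
For the last inequality, note that $\E|y_n|^2\le n\sum_{t<n}\E|p_t|^2\le Cn(\Delta+n)$, so the logarithm is at most $\ell\le1/\tau$.

\medskip\noindent\textit{Step 3: counting displacements.}
We have $F_s-B_s=2p_s-\eta(g_{s+1}-g_s)$. Summing over $t\le s<t+k$ and using $\eta L\le1$,
\[
|x_{t+k}-x_t|\le\Big|\sum_{s=t}^{t+k-1}B_s\Big|+\Big|\sum_{s=t}^{t+k-1}F_s\Big|+|z_t|+|z_{t+k}|.
\]
By \eqref{bdg} and \eqref{ze}, the maximum over $k\le T_*$ of the sum of the last three terms has $L^\ell$ norm at most
\[
C\ell^2\sqrt\tau+C\ell^{5/2}\sqrt{L\theta}+C(T_*+1)^{1/\ell}\ell^{3/2}\sqrt{\theta/L}\le C\ell^{-3}\le R/6.
\]
Thus $\PP(\mathcal M_t)\le\PP(\mathcal B_t)+e^{-\ell}$, where $\mathcal B_t$ is the event that the first term exceeds $R/2$ for some $k\le T_*$.

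Under $\mathbb Q$, the sum of $T_*$ residuals has total variance at most $2\ell\tau\le R^2/16$. L\'evy's maximal inequality and Gaussian concentration give
\[
\mathbb Q(\mathcal B_t)\le2e^{-\beta},\qquad\beta=\frac{dR^2}{64\ell\tau}=\frac d{64\ell^5\tau}\ge\ell^4.
\]
Fix a residue class modulo $T_*$, and let $W$ count the $t\in\{1,\dots,N\}$ in this class for which $\mathcal B_t$ occurs. These events are independent under $\mathbb Q$, so $\log\E_{\mathbb Q}e^{\beta W/2}\le2Ne^{-\beta/2}\le1$. The entropy inequality $\E Y\le\mathrm{KL}+\log\E_{\mathbb Q}e^Y$, with $Y=\beta W/2$, and \eqref{kl} now give $\E W\le C\ell^5\mathcal E$. Summing over the $T_*\le2\ell/\eta$ classes and using $Ne^{-\ell}\le1$, we obtain $\sum_{t=1}^N\PP(\mathcal M_t)\le C\ell^6\mathcal E/\eta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{upper}}]
By \eqref{tuning} and $\eta\le\theta$,
\[
\Gamma(L\theta+\sqrt\eta)\le L\theta+\sqrt\theta+(d^{1/3}L\theta)^{3/2}+\theta/\theta_c\le4\ell^{-20}.
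\]
The Markov property and Lemmas \ref{escape} and \ref{moves} then give
\[
\frac1N\sum_{t=1}^N\PP\big(\lambda_{\min}(\nabla^2f(x_t))<-1\big)\le C\ell^{16}\Gamma\Big(\frac\Delta{\eta N}+L\theta+\sqrt\eta\Big)\le C\ell^{-4}.
\]
By \eqref{descent} and Markov's inequality, the average of $\PP(|\nabla f(x_t)|>1)$ is at most $C\ell^{-10}$. The two bounds sum to less than $0.1$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}\label{reductions}
We make two reductions, which also serve for Theorem \ref{trap}. First, a centered Gaussian vector $\zeta$ with $\E|\zeta|^2\le\sigma^2/2$ satisfies the tail bound in (A2), since Jensen's inequality gives $\E e^{|\zeta|^2/(2\sigma^2)}\le\sqrt2$.

Second, let $F$ have second and third derivatives bounded in operator norm by an absolute constant, and let $F(0)-\inf F\le c\Delta$ with $c$ small. For a large absolute constant $\kappa$, the function $f(x)=2\kappa^2F(x/\kappa)$ satisfies (A1). If
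\begin{equation}\label{bad}
|\nabla F(x)|\ge1\qquad\text{or}\qquad\lambda_{\min}(\nabla^2F(x))\le-1,
\end{equation}
then $\kappa x$ is not an SOSP of $f$. In the variable $x/\kappa$, PSGD on $f$ is PSGD on $F$ with step size $2\eta$ and both noises divided by $2\kappa$. We therefore work with $F$, at the cost of doubling $\eta$ and of decreasing $\theta$ and $\tau$ by absolute factors. After this change, any centered Gaussian noise with $\eta\E|\zeta|^2\le\theta$ is admissible. Each coordinate of $\eta\xi_t$ has variance $\eta\nu^2$, where
\[
\nu^2:=\tau/d\le36\,\theta_c^2\qquad\text{whenever }L\tau\le36.
\]

For the rest of this subsection, put
\[
a=\ell_0\theta_c,\qquad K=\sqrt{18\ell_0},\qquad b=\max\{\sqrt\theta/K,\,400a\},\qquad\beta=1-1/\ell_0.
\]
The hypotheses of Theorem \ref{lower} give $\nu\le a$, $b\le1$, and $(b/a)^{1-\beta}\le e$.

\begin{lemma}\label{lyap}
Let $V(m)=(m^2+a^2)^{\beta/2}$, and let $Z,Z'$ be independent standard Gaussians. Let $A=1+\eta\alpha+K'\sqrt\eta Z$, where $|\alpha|\le1$ and $0\le K'\le K$. If $K'=K$ or $|m|\le400a$, then
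\[
\E V(Am+\nu\sqrt\eta Z')\le V(m)+C\ell_0\eta a^\beta.
\]
\end{lemma}

\begin{proof}
Since $V''\le a^{\beta-2}$ and $\nu\le a$, the term with $Z'$ adds at most $\eta a^\beta$. Write $V(m)=|m|^\beta+U(m)$. For every real $A$,
\[
|A|^\beta\le1+\beta(A-1)-\tfrac{1-\beta}9(A-1)^2+17(A-1)^4.
\]
This follows from Taylor's theorem if $|A-1|\le1/2$, and from $|A|^\beta\le1+|A-1|$ otherwise. As $\eta\le2\ell_0^{-3}$, we have $17\,\E(A-1)^4\le C\ell_0^2\eta^2\le\eta$. Hence $\E|A|^\beta\le1+2\eta-\eta K'^2/(9\ell_0)$, which is at most $1$ when $K'=K$. In both cases of the lemma, $\E|Am|^\beta\le|m|^\beta+C\eta a^\beta$.

Next, $0\le U\le a^\beta$, and $|mU'(m)|+|m^2U''(m)|\le Ca^\beta$ for $m\ne0$. The latter bound is immediate for $|m|\le a$. For $|m|>a$ it follows by differentiating $U(m)=\frac\beta2\int_0^{a^2}(m^2+u)^{\beta/2-1}\,du$. Treating $|A-1|\le1/2$ and $|A-1|>1/2$ separately again, we obtain for $m\ne0$
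\[
U(Am)\le U(m)+mU'(m)(A-1)+Ca^\beta(A-1)^2.
\]
Thus $\E U(Am)\le U(m)+C\ell_0\eta a^\beta$, and this is trivial for $m=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
Fix smooth even functions $\Phi,\Psi$, non-decreasing on $[0,\infty)$, as follows. The function $\Phi(u)$ equals $u^2$ for $|u|\le2$ and is constant for $|u|\ge3$. The function $\Psi(u)$ equals $0$ for $|u|\le1$ and $1$ for $|u|\ge2$. Write $x^j$ for the coordinates of $x$. With $J=\lfloor c\Delta\rfloor\le d$ and the convention $\Psi(x^0)=1$, let
\[
F(x)=\sum_{j=1}^J\Big(\tfrac12(x^j)^2-\Psi(x^{j-1})\Phi(x^j)\Big).
\]
Then $F(0)-\inf F\le CJ$. The terms with $j$ of a given parity involve disjoint coordinates, so the second and third derivatives of $F$ are bounded by an absolute constant.

Every $x$ with $|x^J|<2$ satisfies \eqref{bad}. Indeed, let $k$ be the least index with $|x^k|<2$. Then $\partial_kF=-x^k-\Psi'(x^k)\Phi(x^{k+1})$, where the last term is absent if $k=J$. The two terms have the same sign, so $|\partial_kF|\ge1$ if $|x^k|\ge1$. If $|x^k|<1$, then $\partial_k^2F=-1$.

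To define the noise at $x$, let $j\le J$ be the largest index with $|x^j|>a$. The noise is a centered Gaussian in coordinate $j$, with standard deviation $\eta^{-1/2}\min\{K|x^j|,\sqrt\theta\}$. If there is no such index, the noise is zero.

Let $n=c'b/(\ell_0\eta a)$ for a small absolute constant $c'$, and let $N=\lfloor Jn/2\rfloor$. Define $O_0^j=0$ and $O_{t+1}^j=(1-\eta)O_t^j-\eta\xi_t^j$, and let $t_*$ be the first time at which $|O_t^j|>a$ for some $j\le J$. On a block of at most $1/\eta$ steps starting at time $s$, the process $(1-\eta)^{s-t}O_t^j$ is a centered Gaussian martingale with variance at most $C\nu^2$. It leaves $[-a,a]$ with probability at most $2e^{-c\ell_0^2}$. Since $\eta N\le\Delta\sqrt{dL}$, a union bound over blocks and coordinates gives $\PP(t_*\le N)\le1/10$.

Let $t_0=0$, and let $t_j$ be the first time at which $|x_t^j|>b$. We claim that
\begin{equation}\label{follow}
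x_t^i=O_t^i\qquad\text{for }j<i\le J\text{ and }t\le\min\{t_j,t_*\}.
\end{equation}
This follows by induction on $t$. If it holds at a time $t<\min\{t_j,t_*\}$, then $|x_t^j|\le1$ and $|x_t^i|\le a$ for $j<i\le J$. So for these $i$ we have $\partial_iF(x_t)=x_t^i$, and coordinate $i$ receives no gradient noise.

By \eqref{follow}, $t_j<t_*$ implies $t_{j-1}<t_j$. Moreover, if $t_{j-1}<t_*$, then $m_t=x_t^j$ satisfies $|m_{t_{j-1}}|\le a$. For $t_{j-1}\le t<\min\{t_j,t_*\}$, it evolves as in Lemma \ref{lyap}, with
\[
\alpha=2\Psi(x_t^{j-1})-1,\qquad K'=\min\{K,\sqrt\theta/|m_t|\}\,\mathbf 1\{|m_t|>a\}.
\]
At these times $|m_t|\le b$, so either $K'=K$ or $|m_t|\le400a$. Let $\mathcal A_j$ be the event that $t_j<t_*$ and $t_j-t_{j-1}\le n$. Since $V(m_{t_j})\ge b^\beta$, optional stopping gives
\[
\PP(\mathcal A_j)\le(2+C\ell_0\eta n)(a/b)^\beta\le e\,(2+C\ell_0\eta n)\,a/b\le1/20
\]
if $c'$ is small. If $t_J\le N<t_*$, then at least $J/2$ of the events $\mathcal A_j$ occur. By Markov's inequality, this has probability at most $1/10$.

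So with probability at least $4/5$ we have $t_J>N$, and then all of $x_0,\dots,x_N$ satisfy \eqref{bad}. Since $b/a\ge c\ell_0^{-3/2}\Gamma$, we conclude that $\sN(\eta,r)\ge Jn/2\ge c\ell_0^{-5/2}\Delta\Gamma/\eta$. The remaining factor $\ell_0^{1/2}$ absorbs the constants.
\end{proof}

\subsection{Proofs of Theorem \ref{trap} and Corollary \ref{cor}}
\begin{proof}[\textbf{Proof of Theorem \ref{trap}}]
(a) Take $f(x)=\frac L2|x-x^*|^2$ with $|x^*|=3/L$, and gradient noise $\mathcal N(0,\frac{\sigma^2}{2d}I)$. Then $a_t=\E|\nabla f(x_t)|^2$ satisfies $a_0=9$ and
\[
a_{t+1}=(1-\eta L)^2a_t+\eta L^2(\tau+\theta/2).
\]
Under either hypothesis, $a_t\ge9$ for all $t$ by induction. For $t\ge1$, the vector $X=\nabla f(x_t)$ has law $\mathcal N(\bar X,\frac vdI)$ with $v>0$ and $|\bar X|^2+v=a_t$. For $u=d/(2v)$ we have $\E e^{-u|X|^2}=2^{-d/2}e^{-u|\bar X|^2/2}$. Hence
\[
\PP(|X|\le1)\le\PP(|X|^2\le a_t/4)\le e^{d/8}2^{-d/2}\le e^{-d/5}.
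\]
A union bound over $t$ proves (a).

(b) We use the reductions of Section \ref{reductions}. Since (a) does not apply, $\eta$, $\theta$, and $\tau$ are at most $C/L$, and so are smaller than any absolute constant needed below. Let $k=\lfloor(d-1)/2\rfloor$ and $w_\pm\in\R^k$, and ignore one coordinate if $d$ is even. Let $F$ be the function \eqref{bath} multiplied by $\chi(m^2+S)$, where $\chi$ is a fixed smooth function equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Then $F$ and its first three derivatives are bounded by an absolute constant.

Put $y=m-D/(3-\eta)$. Let $\varsigma=+1$ if $y\ge0$ and $\varsigma=-1$ otherwise. The gradient noise is $\mathcal N(0,\frac\theta{\eta k}I_k)$ on the block $w_\varsigma$. Consider the region
\[
\mathcal R=\big\{|y|\le\theta/10,\ |D|\le2\theta,\ S\le1/100\big\}.
\]
In $\mathcal R$ we have $|m|\le\theta$, $\chi=1$, and $\partial_m^2F=-1$, so \eqref{bad} holds. It remains to bound the exit time from $\mathcal R$.

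One step from a point of $\mathcal R$ is
\[
m'=(1+\eta)m-\eta D+\nu\sqrt\eta Z,\qquad w_\pm'=(1-\eta\mp2\eta m)w_\pm+\sqrt{\eta v_\pm}\,Z_\pm,
\]
where $Z,Z_+,Z_-$ are independent standard Gaussians of the appropriate dimensions, and
\[
v_\pm=\nu^2+\frac\theta k\mathbf 1\{\varsigma=\pm1\}\le C\theta_c^2.
\]
Let $q=4\eta m^2D-4(1-\eta)mS$, so that $|q|\le\theta/20$. Expanding $|w_\pm'|^2$ gives
\begin{align*}
\E D'&=(1-\eta)^2D+\eta(\theta\varsigma+q),\\
\E y'&=(1+\eta)y-\frac{\eta(\theta\varsigma+q)}{3-\eta},\\
\E S'&\le(1-\eta)S+\eta(\tau+\theta).
\end{align*}
The region $\mathcal R$ is cut out by five constraints $X\le A_X$, where $X\in\{\pm y,\pm D,S\}$ and $A_X\ge\theta/10$. For each of them, these formulas show that, in $\mathcal R$,
\begin{equation}\label{drift}
\E X'-X\le A_X/4,\qquad\text{and}\qquad\E X'-X\le-\eta\theta/5\quad\text{if }X\ge A_X/2.
\end{equation}

The fluctuation $Y=X'-\E X'$ is a linear combination, with coefficients of absolute value at most one, of the three independent variables
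\[
\nu\sqrt\eta Z\qquad\text{and}\qquad2\sqrt{\eta v_\pm}\,\langle\E w_\pm',Z_\pm\rangle+\eta v_\pm(|Z_\pm|^2-k).
\]
For $|u|\eta v_\pm\le1/4$, the logarithmic moment generating function at $u$ of each of the last two is at most $Cu^2(\eta v_\pm+k\eta^2v_\pm^2)\le Cu^2\eta v_\pm$. Consequently,
\[
\E e^{Y/\theta_c}\le e^{C\eta}\le e^{\eta\theta/(5\theta_c)}
\]
once $\theta/\theta_c$ exceeds an absolute constant. So for each starting time $s$, the process $\exp\big(\theta_c^{-1}\sum_{i=s}^{t-1}(Y_i-\eta\theta/5)\big)$, stopped on leaving $\mathcal R$, is a supermartingale.

Suppose that the first exit occurs at a time $t\le N$, with $X_t>A_X$. Since $X_0=0$, there is a last time $s<t$ with $X_s<A_X/2$. By \eqref{drift},
\[
\sum_{i=s}^{t-1}(Y_i-\eta\theta/5)\ge A_X/4-\eta\theta/5\ge\theta/50.
\]
The maximal inequality for non-negative supermartingales, with a union bound over $s$ and $X$, bounds the probability of this by $5Ne^{-\theta/(50\theta_c)}$. This proves (b).
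\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
Let $\theta_1=\min\{\theta_c,d^{-1/3}L^{-1}\}$, and note that $\theta_1\ge\theta_c^2$. Choose $\eta$ so that $\theta=\theta_1\bar\ell^{-40}$, where $\bar\ell$ is a large constant multiple of $\log(2dL\Delta\sigma)$. Then $\ell\le\bar\ell$. Choosing $r$ according to \eqref{tuning}, Theorem \ref{upper} gives
\[
\sN(\eta,r)=\widetilde O\Big(\frac{\Delta\sigma^2}{\theta_c\sqrt{\theta_1}}\Big)=\widetilde O\Big(\Delta\sigma^2\max\big\{(dL)^{3/4},d^{2/3}L\big\}\Big).
\]

Now let $L,\Delta\ge C_*$ and $d\ge\max\{\Delta,L^3,\sigma\}$. The maximum above equals $(dL)^{3/4}$, and $N_*:=\Delta\sigma^2(dL)^{3/4}\le d^4$. By Theorem \ref{trap}, $\sN(\eta,r)\ge d^4$ unless
\[
\eta L<2,\qquad L(\theta+\tau)<36,\qquad\theta\le C\theta_c\log d.
\]
In that case $\eta\le\theta\le\ell_0^{-3}$, and Theorem \ref{lower} gives
\[
\sN(\eta,r)\ge\frac{\Delta\sqrt\theta}{\ell_0^3\,\eta\,\theta_c}=\frac{\Delta\sigma^2}{\ell_0^3\,\theta_c\sqrt\theta}\ge\frac{N_*}{\ell_0^4}.
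\]

Finally, consider batches of size $B$. Take the Gaussian instances above for the noise level $\sigma/\sqrt B$, and multiply their noise by $\sqrt B$. The new instances satisfy (A2), and averaging over a batch restores the original noise. The same argument therefore applies with $\theta=\eta\sigma^2/B$, except that $\eta\le\ell_0^{-3}$ now follows from $\eta<2/L$. It gives at least $N_*/(B\ell_0^4)$ iterations, and hence at least $N_*/\ell_0^4$ stochastic gradients.
\end{proof}

\end{document}
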